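# A ONE-POTENTIAL PROOF FOR CONSTRAINED ONLINE LEARNING WITH NOISY VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under common feasibility and unbiased finite-variance feedback, a learner facing adversarial convex losses and constraints can achieve $O(\sqrt T)$ expected regret and $O(\sqrt{T\log(eT)})$ expected maximum-window violation. This was proved with the LEDGER algorithm, whose analysis couples a reflected queue, clipping, and an adaptive regularizer. We give a simpler proof using a simpler algorithm. The constraint weight is a Shiryaev–Roberts statistic divided by a running scale, and the same scale sets the step size. A single drift inequality then bounds both the regret and the running maximum of the statistic. The assumptions are unchanged, both explicit performance bounds are no larger, and neither the horizon nor restarts are needed. An appendix also proves the original inequalities for LEDGER's own iterates.

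## 1 INTRODUCTION

In constrained online convex optimization (COCO), a learner plays $x_t$, pays a loss $\ell_t(x_t)$, and exceeds its allowance by the signed amount $\gamma_t(x_t)$. Anonymous (2026) studies the case where the constraint value and both subgradients are seen only through noise. The main result there, Theorem 4.1, gives square-root regret together with $O(\sqrt{T\log(eT)})$ overspend on the worst window of rounds.

The obstacle is that a signed balance can rise and then fall. While it is high, the constraint weight is large and the step size must shrink. Once it has fallen, its potential can no longer pay for the smaller step. LEDGER covers this cost by subtracting an adaptive regularizer from the balance. A second argument must then show that the total subtracted is small.

We avoid the cost by dividing the weight and the step size by the same scale. When a new record raises the scale, the constraint part of the potential falls by at least as much as the distance part rises.

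| Ingredient of the LEDGER proof | In Section 3 |
|---|---|
| Squared-weight accumulator, adaptive regularizer, and their cancellation | The sign of one derivative |
| Logarithmic-accumulator bound on total regularization | Not needed |
| Reflection and a Taylor estimate across the boundary | Adding $1$ in each round |
| Clipping bias and clipping residual | The scalar inequality (5) |
| Exponential moments summed over time to reach the maximum | Not needed |
| Doubling epochs for an unknown horizon | Not needed |

Table 1: What the new proof replaces. Both proofs use the projection inequality, a bounded surrogate level, and the inequalities of Jensen and Doob.

**Contributions.**

1. **A one-potential proof.** Theorem 3.1 gives the regret and budget guarantees of the source theorem for every parameter that theorem allows. The same proof covers an unknown horizon.
2. **Comparators chosen in hindsight.** A preprint with the same title as the source (Aggarwal, 2026) extends the guarantee to noise-dependent comparators. Corollary 3.2 recovers those performance bounds from the same potential.

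**Technical approach.** For a statistic $R$, a scale $m$, and a normalized squared distance $\delta\in[0,1]$ to the comparator, the potential is $2R/m+(1+\delta)m$. It is nonincreasing in $m$ on $(0,\sqrt R]$, so maintaining $m\ge\sqrt R$ costs nothing. This invariant makes the quadratic cost of a gradient step linear in the constraint weight, and a deterministic discount absorbs it.

**Related work.** The two earlier proofs we know (Anonymous, 2026; Aggarwal, 2026) rest on the adaptive regularizer of Yu et al. (2026) and the exponential-potential method of Sinha and Vaze (2024). Our statistic comes from change detection (Shiryaev, 1963; Roberts, 1966). Normalizing by a running maximum comes from Azéma and Yor (1979) and Dawid et al. (2011). Appendix A gives the full attribution.

## 2 SETTING

We use the model of Anonymous (2026). Write $[a]_+=\max\{a,0\}$. The set $\mathcal K\subseteq\mathbb R^d$ is compact and convex, with diameter at most $D>0$ and Euclidean projection $\Pi_{\mathcal K}$. On round $t\le T$ the learner plays $x_t\in\mathcal K$. The adversary picks convex $G$-Lipschitz functions $\ell_t,\gamma_t$, which may depend on the past and on $x_t$. Put $v_t=\gamma_t(x_t)$, and let $p_t\in\partial\ell_t(x_t)$ and $q_t\in\partial\gamma_t(x_t)$.

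The increasing $\sigma$-fields $\mathcal F_t$ contain everything determined before the feedback of round $t$, including these objects. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The learner sees only $\tilde p_t$, $\tilde q_t$, and $\tilde v_t=v_t+\varepsilon_t$. For known $\widehat G\ge G>0$ and $\sigma\ge0$,

$$
\mathbb E_t\tilde p_t=p_t,\quad \mathbb E_t\tilde q_t=q_t,\quad \mathbb E_t\varepsilon_t=0,\qquad
\mathbb E_t\|\tilde p_t\|^2,\ \mathbb E_t\|\tilde q_t\|^2\le\widehat G^2,\quad \mathbb E_t\varepsilon_t^2\le\sigma^2. \tag{1}
$$

Any dependence among the three errors is allowed, and $v_t$ need not be bounded below. Set $L=D\widehat G$ and $B=\sqrt{L^2+\sigma^2}$.

**Comparators and metrics.** Let $\mathcal U$ be the set of deterministic $u\in\mathcal K$ with $\gamma_t(u)\le0$ almost surely for all $t\le T$. With $\Delta_t=\ell_t(x_t)-\ell_t(u)\in[-L,L]$, define

$$
\mathrm{Reg}_n(u)=\sum_{t=1}^n\Delta_t,\qquad
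\mathrm{WCV}_n=\max_{1\le i\le j\le n}\Big[\sum_{t=i}^j v_t\Big]_+ .
$$

**Noise over windows.** Doob's inequality states that a square-integrable martingale satisfies $\mathbb E\max_{k\le n}X_k^2\le4\mathbb EX_n^2$ (Doob, 1953). Apply it to $X_k=\sum_{t\le k}\varepsilon_t$, for which $\mathbb EX_n^2\le\sigma^2n$. A window sum is a difference of two partial sums, so

$$
\mathbb E\max_{1\le i\le j\le n}\Big|\sum_{t=i}^j\varepsilon_t\Big|\le4\sigma\sqrt n. \tag{2}
$$

**Feasibility and local comparison.** We borrow the source's device for very negative levels and include its proof.

**Lemma 2.1** (Surrogate level). *Let $u\in\mathcal U$, $v_t^\circ=\max\{v_t,-L\}$, and $z_t=v_t^\circ+\varepsilon_t$. Then $|v_t^\circ|\le L$ and, for every $w\ge0$,*

$$
\langle p_t+wq_t,\,x_t-u\rangle\ge\Delta_t+wv_t^\circ, \tag{3}
$$

$$
\tilde v_t\le z_t,\qquad \mathbb E_tz_t=v_t^\circ,\qquad \mathbb E_tz_t^2\le B^2. \tag{4}
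$$

*Proof.* By (1) and Jensen's inequality, $\|q_t\|\le\widehat G$, so $|\langle q_t,x_t-u\rangle|\le L$. By convexity this inner product is at least $v_t-\gamma_t(u)\ge v_t$. Hence $-L\le v_t^\circ\le\langle q_t,x_t-u\rangle\le L$. Together with $\langle p_t,x_t-u\rangle\ge\Delta_t$, this gives (3). Then (4) follows from (1). □

## 3 ACHIEVABLE GUARANTEES WITH A RUNNING SCALE

### 3.1 A normalized multiplicative update

Let $\varphi(y)=e^y$ for $y\le0$ and $\varphi(y)=1+y$ for $y\ge0$. This function is positive and increasing, and

$$
\exp\big(y-\tfrac12[y]_+^2\big)\le\varphi(y)\le1+y+\tfrac12y^2\qquad(y\in\mathbb R). \tag{5}
$$

The two nontrivial cases are the standard bounds $\log(1+y)\ge y-y^2/2$ for $y\ge0$ and $e^y\le1+y+y^2/2$ for $y\le0$.

> **Algorithm 1: Gradient descent with a running scale**
>
> **Input:** $\mathcal K,D,\widehat G,\sigma$, and deterministic rates $(16B)^{-1}\ge\alpha_1\ge\alpha_2\ge\dots>0$.
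>
> Set $R_0=m_0=1$ and pick $x_1\in\mathcal K$. For $t=1,2,\dots$:
>
> 1. $m_t\leftarrow\max\{m_{t-1},\sqrt{R_{t-1}},\,4\sqrt t\}$
> 2. $w_t\leftarrow\alpha_tLR_{t-1}/m_t$; $\quad\eta_t\leftarrow2D/(\widehat Gm_t)$
> 3. Play $x_t$ and receive $(\tilde p_t,\tilde q_t,\tilde v_t)$.
> 4. $x_{t+1}\leftarrow\Pi_{\mathcal K}(x_t-\eta_td_t)$, where $d_t=\tilde p_t+w_t\tilde q_t$
> 5. $R_t\leftarrow1+f_tR_{t-1}$, where $f_t=\varphi\big(2\alpha_t(\tilde v_t-16\alpha_tB^2)\big)$

Like LEDGER, the algorithm needs one feedback triple and one projection per round. The quantities $m_t,w_t,\eta_t$ are $\mathcal F_t$-measurable. The recursion for $R_t$ involves none of them, so there is no adaptive correction to charge back later.

### 3.2 Regret and budget bounds

**Theorem 3.1** (Finite-variance guarantee). *Assume (1) and $\mathcal U\ne\emptyset$. Let $M_n=\max\{4\sqrt n,\sqrt{R_0},\dots,\sqrt{R_n}\}$. For every $u\in\mathcal U$ and $1\le n\le T$, Algorithm 1 satisfies*

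$$
\mathbb E\,\mathrm{Reg}_n(u)+\frac L4\,\mathbb E\big(M_n-4\sqrt n\big)+9B^2\,\mathbb E\sum_{t=1}^n\alpha_tw_t\le2L\sqrt n, \tag{6}
$$

$$
\mathbb E\,\mathrm{WCV}_n\le\frac{\log(16n)}{\alpha_n}+17B^2\sum_{t=1}^n\alpha_t+4\sigma\sqrt n. \tag{7}
$$

*In particular, the horizon-free choice $\alpha_t=\sqrt{\log(et)/t}\,/(16B)$ gives*

$$
\mathbb E\,\mathrm{Reg}_n(u)\le2L\sqrt n,\qquad \mathbb E\,\mathrm{WCV}_n\le55B\sqrt{n\log(en)}. \tag{8}
$$

### 3.3 Proof of Theorem 3.1

Put $\delta_t=\|x_t-u\|^2/D^2\in[0,1]$ and

$$
\Psi_0=2,\qquad \Psi_t=\frac{2R_t}{m_t}+(1+\delta_{t+1})\,m_t\quad(t\ge1).
$$

Each round changes the scale, the statistic, and the action. We bound the three effects in turn.

**The scale.** Let $h(m)=2R_{t-1}/m+(1+\delta_t)m$, so that $h'(m)\le2-2R_{t-1}/m^2$. For $t\ge2$ we have $h(m_{t-1})=\Psi_{t-1}$. Raising $m$ from $m_{t-1}$ to $\max\{m_{t-1},\sqrt{R_{t-1}}\}$ does not increase $h$. The remaining rise to $m_t$ is at most $4(\sqrt t-\sqrt{t-1})$, and $h'\le2$. Therefore

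$$
\frac{2R_{t-1}}{m_t}+(1+\delta_t)m_t\le\Psi_{t-1}+8\big(\sqrt t-\sqrt{t-1}\big). \tag{9}
$$

This also holds for $t=1$, where $m_1=4$ and the left side is at most $17/2$.

**The statistic.** Since $16\alpha_tB^2\le B$, (4) gives $\mathbb E_t(z_t-16\alpha_tB^2)^2\le4B^2$. Replace $\tilde v_t$ by $z_t$ using the monotonicity of $\varphi$, and apply the upper bound in (5). This gives $\mathbb E_tf_t\le1+2\alpha_t(v_t^\circ-12\alpha_tB^2)$. By the definition of $w_t$,

$$
\frac2{m_t}\,\mathbb E_t[R_t-R_{t-1}]\le\frac2{m_t}+\frac4L\big(w_tv_t^\circ-12\alpha_tB^2w_t\big). \tag{10}
$$

In particular $\mathbb E_tf_t\le2$. So $R_t$, $m_t^2$, and $w_t^2$ are integrable, and all expectations below are finite.

**The action.** Projection does not increase the distance to $u$, so

$$
\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\eta_t\langle d_t,x_t-u\rangle+\eta_t^2\|d_t\|^2. \tag{11}
$$

The inequality $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$ gives $\mathbb E_t\|d_t\|^2\le\widehat G^2(\frac32+3w_t^2)$. Also $w_t/m_t\le\alpha_tL$, because $R_{t-1}\le m_t^2$. Multiply (11) by $m_t/D^2$ and use (3):

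$$
\begin{aligned}
m_t\,\mathbb E_t[\delta_{t+1}-\delta_t]
&\le-\frac4L(\Delta_t+w_tv_t^\circ)+\frac{6+12w_t^2}{m_t}\\
&\le\frac6{m_t}-\frac4L\big(\Delta_t+w_tv_t^\circ-3\alpha_tL^2w_t\big).
\end{aligned} \tag{12}
$$

**Regret.** Add (9), (10), and (12). The terms $w_tv_t^\circ$ cancel. Since $L\le B$ and $m_t\ge4\sqrt t$,

$$
\mathbb E_t\Psi_t+\frac4L\big(\Delta_t+9\alpha_tB^2w_t\big)\le\Psi_{t-1}+8\big(\sqrt t-\sqrt{t-1}\big)+\frac2{\sqrt t}.
$$

Summing, with $\sum_{t\le n}t^{-1/2}\le2\sqrt n-1$, yields

$$
\mathbb E\Psi_n+\frac4L\,\mathbb E\Big[\mathrm{Reg}_n(u)+9B^2\sum_{t\le n}\alpha_tw_t\Big]\le12\sqrt n. \tag{13}
$$

By the arithmetic–geometric mean inequality, $\Psi_n\ge2R_n/m_n+m_n\ge\max\{m_n,\sqrt{R_n}\}=M_n$. This proves (6). Since $\mathrm{Reg}_n(u)\ge-Ln$, (13) also gives $\mathbb EM_n\le4n+12\sqrt n\le16n$.

**Windows.** Let $b_0=0$ and $b_t=(\log R_t)/(2\alpha_t)$. For $t\le n$ we have $0\le b_t\le(\log M_n)/\alpha_n$. Since $R_t\ge f_tR_{t-1}$ and the rates do not increase, $b_t\ge b_{t-1}+(\log f_t)/(2\alpha_t)$. The lower bound in (5) and $[\tilde v_t-16\alpha_tB^2]_+\le|z_t|$ now give

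$$
v_t\le b_t-b_{t-1}+16\alpha_tB^2+\alpha_tz_t^2-\varepsilon_t .
$$

Sum over a window and maximize over windows. On every sample path,

$$
\mathrm{WCV}_n\le\frac{\log M_n}{\alpha_n}+\sum_{t\le n}\alpha_t(16B^2+z_t^2)+\max_{i\le j\le n}\Big|\sum_{t=i}^j\varepsilon_t\Big|.
$$

Jensen's inequality gives $\mathbb E\log M_n\le\log(16n)$. With (2) and (4), this proves (7).

Finally, $\log(et)/t$ decreases from $1$, so the rates chosen for (8) are admissible. Substitute $\log(16n)\le3\log(en)$, $\sum_{t\le n}\alpha_t\le\sqrt{n\log(en)}/(8B)$, and $\sigma\le B$ into (7). The resulting constant is $48+17/8+4<55$. □

### 3.4 Consequences for the original guarantee

Fix $0<\alpha\le(64B)^{-1}$. Let $\Phi_\alpha(y)=e^{\alpha y}-\alpha y-1$ and $\Lambda_T=\log((T+1)(4+6L)T)$. With $Q_n$ and $w_t$ denoting LEDGER's queue and weights, Theorem 4.1 of Anonymous (2026) states that, for $u\in\mathcal U$ and $n\le T$,

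$$
\mathbb E\,\mathrm{Reg}_n(u)+\mathbb E\Phi_\alpha(Q_n)+8\alpha B^2\,\mathbb E\sum_{t\le n}w_t\le2L\sqrt n+2L\alpha+60\alpha^2B^2n, \tag{14}
$$

$$
\mathbb E\,\mathrm{WCV}_T\le\frac{\Lambda_T}\alpha+17\alpha B^2T+4L\sqrt{2T\Lambda_T}+4\sigma\sqrt T. \tag{15}
$$

Its rates follow by substituting $\alpha=\sqrt{\log(eT)}/(64B\sqrt T)$.

Run Algorithm 1 with $\alpha_t\equiv\alpha$. Then (6) gives the regret bound of (14) without the last two terms on the right. The nonnegative state terms on the left are replaced by those of the new algorithm.

For $T\ge3$ we have $\log(16T)\le\Lambda_T$, so (7) gives (15) without the term $4L\sqrt{2T\Lambda_T}$. For $T\le2$, (15) follows from $\mathrm{WCV}_T\le LT$. Both performance guarantees therefore hold for every admissible $\alpha$ and $T$, including the constants.

**Scope of the result.** The simplification comes from changing the algorithm that attains the guarantee. For LEDGER's own iterates, Appendix B proves (14) and (15) exactly as stated. That argument has an easier drift step than the original but must still account for the regularizer. We do not revisit the source's lower bounds.

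### 3.5 Comparators chosen in hindsight

**Corollary 3.2** (Random comparator). *Assume (1). Let $U\in\mathcal K$ be any random point with $\gamma_t(U)\le0$ almost surely for all $t\le T$. Run Algorithm 1 with the doubled weight $w_t=2\alpha_tLR_{t-1}/m_t$. Then, for $n\le T$, $\mathbb E\,\mathrm{Reg}_n(U)\le4L\sqrt n$ and (7) holds.*

*Proof.* Lemma 2.1 holds for $U$, because (3) is pathwise and $z_t$ does not involve the comparator. We use the auxiliary sequence of Nemirovski et al. (2009). Let $\xi_t=d_t-\mathbb E_td_t$, $x_1'=x_1$, and $x_{t+1}'=\Pi_{\mathcal K}(x_t'+\eta_t\xi_t)$. In the definition of $\Psi_t$, take

$$
\delta_t=\frac{\|x_t-U\|^2+\|x_t'-U\|^2}{2D^2}\in[0,1].
$$

The pathwise bound (9) is unchanged, and (10) holds with $2/L$ in place of $4/L$. Adding the projection inequalities for the two sequences and using (3) gives

$$
m_t(\delta_{t+1}-\delta_t)\le-\frac2L\big(\Delta_t+w_tv_t^\circ+\langle\xi_t,x_t-x_t'\rangle\big)+\frac{2(\|d_t\|^2+\|\xi_t\|^2)}{\widehat G^2m_t}.
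$$

The inner product has conditional mean zero. Since $\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|d_t\|^2$ and $w_t/m_t\le2\alpha_tL$, the last fraction has conditional mean at most $6/m_t+(2/L)\,12\alpha_tL^2w_t$. The discount in (10) absorbs the part containing $w_t$.

Summing unconditional expectations gives $\mathbb E\Psi_n+(2/L)\,\mathbb E\,\mathrm{Reg}_n(U)\le12\sqrt n$. As $\Psi_n\ge M_n\ge4\sqrt n$, the regret bound follows, and so does $\mathbb EM_n\le16n$. The window argument then applies unchanged. □

## 4 CONCLUSION

The noisy-value guarantee does not require an adaptive regularizer. When one running scale normalizes both the constraint weight and the step size, the potential pays for its own rescaling and dominates the running maximum. Regret follows by telescoping, and the budget bound follows by taking a logarithm.

## A RELATED WORK IN FULL

**Exponential potentials in COCO.** Sinha and Vaze (2024) bound regret plus an exponential potential, then use $\mathrm{Reg}_n\ge-Ln$ to control violation. We keep that plan. Their queue is monotone, which lets its final value absorb the step-size cost. Yu et al. (2026) treat signed queues with a deterministic discount and an adaptive regularizer. Anonymous (2026) and Aggarwal (2026) carry this over to noisy values and windows. From them we retain the surrogate level, the discount $16\alpha B^2$, predictable coefficients, and the use of Doob's inequality. Decreasing rates in place of restarts appear in Sarkar and Sinha (2025) and Yu et al. (2026). Inequality (11) is the usual step of Zinkevich (2003).

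**Betting and change detection.** The recursion $R_t=1+f_tR_{t-1}$ is the Shiryaev–Roberts statistic shifted by one. Shin et al. (2022) develop its nonparametric versions. Dawid et al. (2011, Sec. 3) show that a capital process $R$ with running maximum $R^*$ can be converted into one worth at least $\frac12(R/\sqrt{R^*}+\sqrt{R^*})$. This Azéma–Yor expression is the model for $\Psi_t$. The function $\log\varphi$ is a one-sided soft truncation in the spirit of Catoni (2012). Setting an online parameter in proportion to a bettor's wealth is familiar from Orabona and Pál (2016).

**What is new.** Our step is to use the running-maximum normalizer as the inverse step size as well, and to place the distance to the comparator inside the Azéma–Yor expression. This gives (9), which replaces the adaptive regularizer. We know of no earlier use of this coupling in COCO.

## B LEDGER: THE ORIGINAL ITERATES

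Nothing in Section 3 depends on this appendix. We prove (14) and (15) for LEDGER itself, following the plan of Anonymous (2026) and Yu et al. (2026). The one change is to evaluate $\Phi_\alpha$ on the whole real line, which removes the Taylor estimate across the reflecting boundary.

Fix $0<\alpha\le(64B)^{-1}$, and let $c$ denote clipping to $[-1/\alpha,1/\alpha]$. LEDGER starts from $Q_0=0$ and $H_0=S_0=\alpha^2$. It takes the projected step of Algorithm 1, with

$$
w_t=\alpha(e^{\alpha Q_{t-1}}-1),\quad H_t=H_{t-1}+w_t^2,\quad S_t=t+H_t,\quad \eta_t=\frac{D}{2\widehat G\sqrt{S_t}},
$$

$$
r_t=16\alpha B^2+\frac{4Lw_t}{\sqrt{H_t}+\sqrt{H_{t-1}}},\qquad Q_t=[Q_{t-1}+c(\tilde v_t)-r_t]_+ .
$$

Here $r_t\le17B/4$, and $Q_t\le t/\alpha$ ensures integrability. We use the elementary bounds $y-\alpha[y]_+^2\le c(y)\le y+\alpha y^2$.

**Drift.** Let $\zeta_t=c(z_t)-r_t\le1/\alpha$. The function $\Phi_\alpha$ is nonnegative on $\mathbb R$, vanishes at $0$, and increases on $[0,\infty)$. Hence $\Phi_\alpha(Q_t)\le\Phi_\alpha(Q_{t-1}+\zeta_t)$, whether or not $Q_t=0$. Since $e^y\le1+y+y^2$ for $y\le1$,

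$$
\Phi_\alpha(Q_t)-\Phi_\alpha(Q_{t-1})\le w_t\zeta_t+\alpha(w_t+\alpha)\zeta_t^2 .
$$

By (4), $\mathbb E_t\zeta_t\le v_t^\circ+\alpha B^2-r_t$ and $\mathbb E_t\zeta_t^2\le2B^2+2r_t^2\le39B^2$. Moreover $3\alpha B^2+2\alpha r_t^2\le(\frac3{16}+\frac{17}{128})r_t\le r_t/2$. Thus

$$
\begin{aligned}
\mathbb E_t[\Phi_\alpha(Q_t)-\Phi_\alpha(Q_{t-1})]
&\le w_tv_t^\circ-\tfrac12w_tr_t+39\alpha^2B^2\\
&=w_tv_t^\circ-8\alpha B^2w_t-2L\big(\sqrt{H_t}-\sqrt{H_{t-1}}\big)+39\alpha^2B^2 .
\end{aligned}
$$

**Primal comparison.** Let $P_t=L\sqrt{S_t}\,\|x_{t+1}-u\|^2/D^2$. By (3), (11), and $\mathbb E_t\|d_t\|^2\le2\widehat G^2(S_t-S_{t-1})$,

$$
\mathbb E_t[P_t-P_{t-1}]+\Delta_t+w_tv_t^\circ
\le L\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)+\frac{L(S_t-S_{t-1})}{2\sqrt{S_t}}
\le2L\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big).
$$

Add this to the drift bound and sum over $t\le n$. Since $P_0\le L\alpha$, $P_n\ge0$, and $\sqrt{S_n}-\sqrt{H_n}\le\sqrt n$, we obtain (14).

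**Running maximum.** The inequality $2y\le e^y$ gives $e^{\alpha Q_n}\le2+2\Phi_\alpha(Q_n)$. By (14) and $\mathrm{Reg}_n(u)\ge-Ln$,

$$
\mathbb Ee^{\alpha Q_n}\le2+6Ln+\tfrac1{16}+\tfrac{120}{4096}n\le(4+6L)T\qquad(0\le n\le T).
$$

So $Z=\sum_{n=0}^Te^{\alpha Q_n}$ satisfies $\mathbb E\log Z\le\Lambda_T$. On every sample path, $\max_nQ_n\le(\log Z)/\alpha$ and $H_T\le\alpha^2Z^2$.

**Total regularization.** By Cauchy–Schwarz and $w_t^2/H_t\le\log(H_t/H_{t-1})$,

$$
\sum_{t\le T}r_t\le16\alpha B^2T+4L\sqrt{T\sum_{t\le T}w_t^2/H_t}\le16\alpha B^2T+4L\sqrt{2T\log Z}.
$$

**Windows.** The queue update and $\tilde v_t\le c(\tilde v_t)+\alpha z_t^2$ give $v_t\le Q_t-Q_{t-1}+r_t+\alpha z_t^2-\varepsilon_t$. Consequently,

$$
\mathrm{WCV}_T\le\frac{\log Z}\alpha+\sum_{t\le T}(r_t+\alpha z_t^2)+\max_{i\le j\le T}\Big|\sum_{t=i}^j\varepsilon_t\Big|.
$$

Taking expectations with (2), (4), and Jensen's inequality proves (15).

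For $\alpha=\sqrt{\log(eT)}/(64B\sqrt T)$, (14) gives $\mathbb E\,\mathrm{Reg}_T(u)\le2L\sqrt T+\frac1{32}+\frac{15}{1024}\log(eT)$, and (15) gives $\mathbb E\,\mathrm{WCV}_T=O(\sqrt{T\log(eT)})$. These are the remaining assertions of the source theorem. □
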